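# Non-IID Federated Learning Can Be Statistically Harder: Tight Risk Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Risk bounds for non-IID federated learning often grow with the number of clients. We ask how much of this loss is real, and determine the worst case over all learning problems with a bounded loss. Suppose that $K$ clients hold $m$ examples each, the server sees all $n=mK$ examples, and risk is measured on the mixture of the clients. The federated minimax excess risk exceeds that of $N$ IID examples by at most $\min\{N/n,\beta(N)\}$, where $\beta(N)$ is the probability that $N$ balls thrown into $K$ bins put more than $m$ in one bin. Our main theorem shows that this bound is attained, up to constants, in distribution-free binary classification with the hinge loss. Hence a problem learnable to accuracy $\varepsilon$ from $N$ IID examples can require $\Theta(N\min\{1/\varepsilon,(N/\varepsilon)^{1/m}\})$ federated examples, and a fast rate $d/n$ can become $\sqrt{d/n}$. For examples of $B$ bits we prove a second tight bound: $O(\log(B/\varepsilon))$ examples per client match every IID learner to within $\varepsilon$ at a constant overhead, however many clients there are.**

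***Index Terms*—Federated learning, non-IID, excess risk, minimax lower bound, fast rates.**

## I. Introduction

In federated learning (FL), clients with different data distributions train one model for the mixture of those distributions [2]. It is well known that this heterogeneity can slow down optimization. Whether it also makes the data less informative is a separate question.

Wei, Li, Liu and Wang [1] approach this question through a weighted form of local Rademacher complexity [3]. They state an excess risk bound of order $K/n$ for low-rank linear models, where earlier bounds [4], [5] decay no faster than $1/\sqrt n$. Their aim is to recover, under non-IID partitioning, the rates of centralized learning.

**Lack of a converse.** Upper bounds for one algorithm cannot tell whether that aim is always attainable. For this one must compare the best federated learner with the best learner given IID examples from the same mixture. There is reason to expect no gap. Fixing the number of examples per client is stratified sampling, which never increases the variance of an empirical risk. It also increases Rademacher complexities by at most a constant factor (Remark 1).

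We show that there is nevertheless a polynomial gap, and we find its worst-case size. The gap persists when all data are pooled and computation is unlimited.

Contributions:

- We determine, up to constants, the worst-case price of heterogeneity in distribution-free learning, for every number of clients and every common local sample size (Theorems 1 and 2). The lower bound is the main result. We know of no earlier published separation for distribution-free risk minimization.
- We show that heterogeneity can change convergence rates. It can turn $d/n$ into $\sqrt{d/n}$ (Theorem 3), and we find the exact worst-case change of exponent for a fixed class whose IID rate is slower than $n^{-1/2}$ (Theorem 4). Polynomial gaps also occur for the logistic and squared losses (Corollary 1).
- For examples of bounded length, we give a reduction whose cost does not depend on $K$ and which applies under any distributional assumption. We prove that it is optimal (Theorem 5).

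### A. Related Work

**Risk bounds for non-identical data.** Concentration of empirical processes does not require identical distributions [6], and localized bounds extend accordingly; see [1] and [7, Sec. 9.1.1]. Lower bounds for multitask and personalized learning [8], [9] measure risk on individual tasks. Here the target is exactly the mixture that generated the data.

**Comparison with IID sampling.** The closest work is by Garg, Pabbaraju, Shiragur and Valiant [10], who use the same sampling model; see also [11]. With one example per source, learning a discrete average distribution is as easy as in the IID case, but uniformity testing is polynomially harder. They also note that Poisson sample sizes give exactly IID data. Their lower bound does not transfer to prediction, where the objective is linear in the distribution. A parallel comparison between transductive and IID learning is studied in [12], [13], with a general reduction that loses a factor $1/\varepsilon$.

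**Borrowed ideas.** Our upper bounds adapt two known devices: stability by subsampling [14], and enumeration followed by validation [15]. A dependence on the length of an example also appears in the comparison of adversaries in [16]. Our lower bounds use Shamir's secret sharing [17]. The gain that an improper learner obtains by memorizing labels is exploited in [18]–[20].

Section II gives the definitions, Section III states the results, and Section IV describes the algorithms and the hard class. Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and Notations

A learning problem consists of an example space $\mathcal Z$, a set $\mathcal G$ of predictors that the learner may output, a benchmark class $\mathcal H\subseteq\mathcal G$, and a loss $\ell_g(z)\in[0,1]$. Learners may be randomized, and all maps are assumed measurable.

Client $k$ holds examples $z^k_1,\dots,z^k_{n_k}$ drawn from $P_k$, and all examples are independent. As in [1], we put
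$$n=\sum_k n_k,\qquad p_k=\frac{n_k}{n},\qquad P=\sum_kp_kP_k,\qquad P\ell_g=\mathbb E_{z\sim P}\,\ell_g(z).$$
Except in the first part of Theorem 1, we take $K\ge2$ and $n_k=m$ for all $k$.

**Definition 1 (Minimax Excess Risks):** Let
$$\mathcal E_{\rm iid}(N)=\inf_{\hat g}\sup_{P}\Big[\mathbb E\,P\ell_{\hat g}-\inf_{h\in\mathcal H}P\ell_h\Big],$$
where $\hat g$ is computed from $N$ IID examples from $P$. Define $\mathcal E_{\rm fed}$ in the same way, with the supremum over all $(P_1,\dots,P_K)$ and with $\hat g$ computed from all $n$ examples and their client indices.

A lower bound on $\mathcal E_{\rm fed}$ applies to every FL protocol, whatever it communicates.

**Definition 2 (Overflow Probability):** Let $\beta(N)$ be the probability that, when $N$ balls are thrown independently and uniformly into $K$ bins, some bin receives more than $m$. Put
$$\Delta(N)=\min\{N/n,\ \beta(N)\}.$$

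For $N\ge m+1$, Proposition 1 gives
$$\tfrac12\min\Big\{1,\,K\Big(\frac N{15n}\Big)^{m+1}\Big\}\le\beta(N)\le K\Big(\frac{eN}n\Big)^{m+1}.\tag{1}$$

A *hinge problem* has $\mathcal Z=\mathcal X\times\{\pm1\}$, allows all functions $g:\mathcal X\to[-1,1]$ as predictors, and uses $\ell_g(x,y)=(1-yg(x))/2$. This is half the hinge loss. The restriction to $[-1,1]$ is harmless, since clipping never increases that loss. Writing $\operatorname{cor}(g)=\mathbb E_P[yg(x)]$, we have $P\ell_g=(1-\operatorname{cor}(g))/2$.

## III. Tight Risk Bounds

We begin with an upper bound that holds for every problem.

**Theorem 1 (Transfer Bound):** Let $(N_1,\dots,N_K)$ be multinomial with $N$ trials and probabilities $p_k$. For every learning problem and every set $U$ of clients,
$$\mathcal E_{\rm fed}\le\mathcal E_{\rm iid}(N)+\frac Nn\sum_{k\in U}p_k+\Pr[N_k>n_k\text{ for some }k\notin U].$$
In particular, when all clients have $m$ examples,
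$$\mathcal E_{\rm fed}\le\mathcal E_{\rm iid}(N)+\Delta(N).\tag{2}$$

Our main result is that no federated learner can improve on (2) in general.

**Theorem 2 (Matching Lower Bound):** There is an absolute constant $c>0$, and for every $\eta\in(0,1)$ an integer $C_\eta$, with the following property. For all $K\ge2$, $m\ge1$, $N\ge m+1$ and $0<\varepsilon\le c\,\Delta(N)$, there is a hinge problem with finite $\mathcal X$ and finite $\mathcal H$ such that
$$\mathcal E_{\rm fed}\ge\varepsilon\qquad\text{and}\qquad\mathcal E_{\rm iid}(C_\eta N)\le\eta\,\varepsilon.$$

**Discussion.** Let $N\ge m+1$, $\varepsilon\le1/2$ and
$$\Gamma=\min\{1/\varepsilon,\ (N/\varepsilon)^{1/m}\}.$$
By (1), $\Delta(N)\le\varepsilon$ when $n\ge e^2N\Gamma$, and $\Delta(N)\ge\varepsilon$ when $n\le N\Gamma/450$. So if $N$ IID examples give excess risk $\varepsilon$, then $O(N\Gamma)$ federated examples give $2\varepsilon$. By Theorem 2, $\Omega(N\Gamma)$ can be necessary for small $\varepsilon$, even if $2$ is replaced by any larger constant. The worst-case overhead is therefore $\Theta(\Gamma)$, and there are three regimes.

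- If $m\le\log(N/\varepsilon)/\log(1/\varepsilon)$, the overhead is $1/\varepsilon$. Having $m$ examples per client is then no better than having one.
- For larger $m$, the overhead falls as $(N/\varepsilon)^{1/m}$.
- The overhead becomes a constant when $m$ reaches the order of $\log(N/\varepsilon)$.

The next theorem concerns the fast rates sought in [1].

**Theorem 3 (Fast Rates Can Become Slow):** Let $\max\{m\ln(en),\,nK^{-2/m}\}\le d\le n$. There is a finite hinge problem with
$$\mathcal E_{\rm iid}(N)\le\frac{Cd}{N}\ \text{ for all }N\le n,\qquad\mathcal E_{\rm fed}\ge c\sqrt{\frac dn},$$
where $c,C>0$ are absolute. Every problem satisfying the first inequality has $\mathcal E_{\rm fed}\le(C+2)\sqrt{d/n}$.

For $m\le2$ we may take $d$ of order $\log n$. The same $n$ examples then give $O(\log n/n)$ if they are IID, and $\Omega(\sqrt{\log n/n})$ if they are federated.

The classes above depend on $n$. A single class can also separate the two models at all large sample sizes.

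**Theorem 4 (Change of Exponent):** Fix $m\ge1$ and $\kappa\ge2$, and put
$$\kappa'=\kappa+\min\Big\{1,\frac{\kappa+1}m\Big\}.$$
Every problem with $\mathcal E_{\rm iid}(N)=O(N^{-1/\kappa})$ has $\mathcal E_{\rm fed}=O(n^{-1/\kappa'})$. Conversely, there is one hinge problem on a countable domain with
$$\mathcal E_{\rm iid}(N)=O\big(N^{-1/\kappa}+\sqrt{\log(eN)/N}\big)\ \text{ for all }N,\qquad\mathcal E_{\rm fed}=\Omega(n^{-1/\kappa'})\ \text{ for all }K\ge2.$$

The effect is not confined to the hinge loss. In the next statement predictions may be arbitrary reals.

**Corollary 1 (Smooth Losses):** Let the loss be $\varphi(yg(x))$, where $\varphi\ge0$ is convex and, for some $b_1,b_2>0$,
$$0\le\varphi(s)-\varphi(0)+b_1s\le b_2s^2\qquad(|s|\le1).$$
This covers the logistic, squared and exponential losses. Then the conclusion of Theorem 2 holds for $(m/N)^2\le\varepsilon\le c\,\Delta(N)^2$, with $c$ and $C_\eta$ depending on $\varphi$ and $\eta$. In particular, for every fixed $m$ the overhead can be $\Omega(\varepsilon^{-1/2})$.

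The term $N/n$ in (2) requires an IID learner that works for every distribution. Fast rates usually assume more, such as a Bernstein condition. The last theorem compares learners one distribution at a time, so it applies under any such assumption.

**Theorem 5 (Examples of Bounded Length):** Let $B\ge1$ be an integer, and let $S$ denote $N$ IID examples from $P$.

(a) Suppose $|\mathcal Z|\le2^B$. For every learner $\mathcal A$ there is a federated learner $\hat g$ such that, for all $P_1,\dots,P_K$,
$$\mathbb E\,P\ell_{\hat g}\le\mathbb E\,P\ell_{\mathcal A(S)}+2\sqrt{B\,(eN/n)^{m+1}}.$$

(b) Suppose $m+1\le N\le n$, $K\ge4(15n/N)^{m+1}$ and $B\ge8\log_2n+16$. There are a binary classification problem with 0-1 loss and $|\mathcal Z|\le2^B$, and a learner $\mathcal A$, such that every federated learner $\hat g$ satisfies, for some $P_1,\dots,P_K$,
$$\mathbb E\,P\ell_{\hat g}\ge\mathbb E\,P\ell_{\mathcal A(S)}+\frac1{256}\min\Big\{1,\sqrt{B\,(N/(30n))^{m+1}}\Big\}.$$

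With many clients, the overhead for matching an arbitrary learner to within $\varepsilon$ is thus $\Theta((B/\varepsilon^2)^{1/(m+1)})$. It is a constant once $m$ has order $\log\log|\mathcal Z|+\log(1/\varepsilon)$.

***Remark** 1 (Weighted Rademacher complexity):* The weighted complexity of [1], local or global, is at most $2e/(e-1)$ times the ordinary complexity of $n$ IID draws from $P$. This is Le Cam's Poissonization argument [21, Sec. 3.5]. Replace each example by a Poisson(1) number of independent copies. By Jensen's inequality, the expected supremum retains at least a fraction $1-1/e$ of its value. The new sample is IID of Poisson($n$) size, and subadditivity in the sample size costs a further factor of 2. So a factor $K$ is not intrinsic to this complexity, and it cannot detect the gaps proved here.

***Remark** 2 (Scope):* All bounds are in expectation and describe the worst case over problems. The hard classes are built for the purpose, and the IID learner in Theorems 2–4 is improper. In their hard federated instances, the labels are noiseless and each input reveals its client. Personalization therefore does not close the gap.

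***Remark** 3 (Proof novelty):* Secret sharing easily hides information from a learner that has only $m$ examples per client. Two obstacles remain. First, the IID learner must succeed on every distribution, including those that corrupt or withhold the shares. Second, a predictor sees the test input, which supplies an extra share. We overcome both by ordering the clients and letting each one share the keys of its predecessors only. An extra share then says nothing about its own label. A distribution that prevents decoding must place the useful mass on few points, where memorization beats the benchmark.

## IV. Algorithm

### A. Federated Learners from IID Learners

Both reductions use an IID learner $\mathcal A$ as a black box. They establish statistical attainability, and we make no claim about their communication or running time.

**Algorithm 1** (for Theorem 1).

1. Draw $N$ client indices independently with probabilities $p_k$.
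2. For each drawn $k\in U$, take a uniformly random example of client $k$, with replacement. For each drawn $k\notin U$, take the next unused example of client $k$.
3. If a client outside $U$ runs out, return any predictor. Otherwise run $\mathcal A$.

**Algorithm 2** (for Theorem 5).

1. Draw $N$ client indices uniformly. For each, take the next unused example of that client, leaving a blank if there is none.
2. Fix the random seed of $\mathcal A$, and run it on every way of filling the blanks with elements of $\mathcal Z$.
3. Return the output with the least total loss on the examples $z^k_m$ of the clients drawn fewer than $m$ times.

### B. The Hard Class and Its IID Learner

Let $q>m$ be an odd prime and $\mathbb F$ the field with $q$ elements. Define vector spaces over $\mathbb F$ by
$$V_1=\{0\},\qquad V_{k+1}=V_k\times\mathbb F^q\times V_k^m.$$
A *key* $\theta$ specifies, for each $k\in[K]$, a sign table $\sigma_k:\mathbb F\to\{\pm1\}$ and coefficients $a_k=(a_{k,0},\dots,a_{k,m-1})\in V_k^m$. Viewing $\sigma_k$ as an element of $\mathbb F^q$, put
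$$s_1=0,\qquad s_{k+1}=(s_k,\sigma_k,a_k),\qquad\pi_k(t)=s_kt^m+\sum_{j<m}a_{k,j}t^j.$$

The domain $\mathcal X$ consists of the triples $(k,t,v)$ with $k\in[K]$, $t\in\mathbb F$ and $v\in V_k$. We call $k$ the *index* of the point, and call the point *valid* if $v=\pi_k(t)$. Define
$$f_\theta(k,t,v)=\sigma_k(t)\,\mathbf 1[v=\pi_k(t)],\qquad\mathcal F=\{f_\theta\}_\theta.\tag{3}$$
The benchmark class will be $\mathcal H=\lambda\mathcal F$ for a small $\lambda>0$.

Let $f_\theta^{<k}$ equal $f_\theta$ on points of index less than $k$, and zero elsewhere. It is determined by $s_k$. By interpolation, it is therefore determined by any $m+1$ distinct valid points of index $k$.

**Algorithm 3** (IID learner). Split $3M$ examples into three parts of size $M$, and let $\operatorname{sgn}0=0$.

1. For $x\in\mathcal X$, let $g_1(x)$ be the sign of the sum of the labels seen at $x$ in the first part.
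2. For every $m+1$ examples of the first part with a common index $k$ and distinct values of $t$, interpolate a polynomial of degree at most $m$. If its coefficient of $t^m$ equals $s_k$ for some key $\theta$, add $f^{<k}_\theta$ to a list.
3. Let $\hat h$ be the listed function with the largest empirical correlation on the second part, or zero if the list is empty.
4. Let $g_2=\operatorname{sgn}\big(\sum y\hat h(x)\big)\,\hat h$, where the sum is over the third part.
5. Return $\hat g=(g_1+g_2)/2$.

## V. Conclusions and Future Work

Non-IID partitioning can destroy information that is useful for prediction, even when the target is the clients' own mixture. In distribution-free learning the worst-case sample overhead is $\Theta(\min\{1/\varepsilon,(N/\varepsilon)^{1/m}\})$. Logarithmically many examples per client remove it, and in general fewer do not.

We have not proved that the exponent $1/2$ in Corollary 1 is optimal. The examples in (3) are also exponentially long in $K$. Theorem 5 shows that some growth in length is necessary, but it does not settle the best length for distribution-free hinge problems.

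## Appendix

### Propositions on Counts and Votes

We use two published facts.

- Multinomial counts satisfy $\Pr[N_k\le m\text{ for all }k\in I]\le\prod_{k\in I}\Pr[N_k\le m]$ for every set $I$ of bins [22].
- A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ [23].

***Proposition** 1:* Let $N_k$ be the bin counts in Definition 2. For $j\ge m$ we have $\mathbb E\binom{N_1}{j}\le(eN/n)^j$. If $m+1\le N\le n$ and $u=(N/(15n))^{m+1}$, then among any $K_0$ given bins some count exceeds $m$ with probability at least $1-e^{-K_0u}$. Consequently (1) holds.

*Proof:* We have $\mathbb E\binom{N_1}{j}=\binom NjK^{-j}\le(eN/(jK))^j\le(eN/n)^j$. Taking $j=m+1$ and summing over the bins gives the upper bound in (1).

For $m+1\le N\le n$, use $1-1/K\ge e^{-2/K}$, $N/K\le m$ and $(m+1)K\le2n$ to get
$$\Pr[N_1=m+1]\ge\Big(\frac N{(m+1)K}\Big)^{m+1}e^{-2m}\ge\Big(\frac N{2e^2n}\Big)^{m+1}\ge u.$$
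The first fact gives the second claim, and hence the lower bound in (1) for $N\le n$. For $N>n$ we have $\beta(N)=1$. ∎

***Proposition** 2:* Let $\xi_1,\dots,\xi_M$ be IID in $\{-1,0,1\}$, with mean $\nu$ and $\Pr[\xi_1\ne0]=w>0$. Then
$$\nu\,\mathbb E\operatorname{sgn}\Big(\sum_i\xi_i\Big)\ge\frac{|\nu|}9\min\Big\{1,\ M|\nu|,\ |\nu|\sqrt{M/w}\Big\}.$$

*Proof:* By symmetry assume $\nu\ge0$, and put $\mu=\nu/w$. Let $G_v(\mu)$ be the expected sign of a sum of $v$ independent signs of mean $\mu$.

For $v=2j+1$ we have $G_v(0)=0$ and
$$G_v'(\mu)=v\binom{2j}j4^{-j}(1-\mu^2)^j\ge0.$$
When $\mu\le v^{-1/2}$, this derivative is at least $v(2v)^{-1/2}e^{-1/2}\ge\sqrt v/3$. Moreover $G_{2j+2}=G_{2j+1}$, because a tie is reached from $+1$ and from $-1$ with equal probability. Hence $G_v(\mu)\ge\frac13\min\{1,\mu\sqrt v\}$ for all $v$.

The number $v$ of nonzero terms is binomial with mean $Mw$. If $Mw\le1$, then $v\ge1$ with probability at least $Mw/2$, so the expected sign is at least $M\nu/6$. If $Mw>1$, then $v\ge Mw/2$ with probability at least $1/2$, so the expected sign is at least $\frac19\min\{1,\mu\sqrt{Mw}\}$. ∎

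***Proposition** 3:* Let $R_1,\dots,R_K$ be disjoint finite sets. Suppose that removing at most $m$ points from $R_k$ always leaves probability at least $r_k$, and let $r=\sum_kr_k>0$. Then $M$ IID draws contain $m+1$ distinct points of some $R_k$ with probability at least $\frac12\beta(\lfloor rM\rfloor)$.

*Proof:* Until the desired event occurs, the unseen part of $R_k$ has probability at least $r_k$. By thinning the draws that land there, we can give each draw the mark $k$ with conditional probability exactly $r_k$. After the event occurs, generate marks artificially with the same probabilities. The marks are then IID, and if one mark appears $m+1$ times, the event has occurred.

With probability at least $1/2$ there are at least $\lfloor rM\rfloor$ marks. Given their number, they are IID with probabilities $r_k/r$. It remains to check the classical fact [24] that equal probabilities minimize the chance of a count above $m$.

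Take two bins with relative probabilities $u$ and $1-u$. Condition on their total count $s$ and on all other counts. Both counts are at most $m$ with probability $\Pr[s-m\le\operatorname{Bin}(s,u)\le m]$. This is constant in $u$ unless $m<s\le2m$, and then its derivative is
$$s\binom{s-1}m\Big[u^{s-m-1}(1-u)^m-u^m(1-u)^{s-m-1}\Big],$$
which has the sign of $1-2u$. So averaging two probabilities cannot increase the chance of overflow. Repeatedly averaging the largest and smallest probabilities converges to the uniform law. ∎

### Proof of Theorem 1

Let $\mathcal A$ have worst-case expected excess risk $E$ on $N$ IID examples. Extend the data of each client outside $U$ to an infinite IID sequence, and let $\tilde g$ be the output of Algorithm 1 on the extended data. The actual output differs from $\tilde g$ only if $N_k>n_k$ for some $k\notin U$. This accounts for the last term of the bound.

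Let $\hat P_k$ be the empirical distribution of client $k$. Given the data of the clients in $U$, the input to $\mathcal A$ is IID from
$$Q=\sum_{k\in U}p_k\hat P_k+\sum_{k\notin U}p_kP_k.$$
Since $\mathbb EQ=P$,
$$\mathbb E\,Q\ell_{\tilde g}\le E+\mathbb E\inf_{h\in\mathcal H}Q\ell_h\le E+\inf_{h\in\mathcal H}P\ell_h.$$
Moreover,
$$P\ell_{\tilde g}-Q\ell_{\tilde g}=\frac1n\sum_{k\in U}\sum_{i=1}^{n_k}\big(P_k\ell_{\tilde g}-\ell_{\tilde g}(z_i^k)\big).$$
Position $(k,i)$ is selected with probability at most $N/n$, independently of the data. Given that it is not selected, $\tilde g$ is independent of $z^k_i$ and the summand has mean zero. Otherwise the summand is at most 1. The expectation of the last display is therefore at most $(N/n)\sum_{k\in U}p_k$.

Take the infimum over $\mathcal A$. The choices $U=[K]$ and $U=\emptyset$ give (2). ∎

### Proof of Theorem 2

We first show that federated data reveal almost nothing about new labels.

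***Lemma** 1:* Choose the key $\theta$ uniformly. Let $P_k$ be the law of $((k,t,\pi_k(t)),\sigma_k(t))$ for uniform $t\in\mathbb F$. Draw a federated sample and a test example from $P$. There is an event of probability at least $1-m/q$, conditionally on which the test label is a fair sign independent of the sample and the test input.

*Proof:* Condition on the values of $t$ in the sample, and on the index $k$ and value $t$ of the test example. These are independent of $\theta$. The event is that the test value $t$ does not occur at client $k$. Assume that it holds.

Let $l>k$. Given all sign tables and $a_1,\dots,a_{l-1}$, the vector $s_l$ is fixed and $a_l$ is uniform. Client $l$ shows $\pi_l$ at no more than $m$ distinct points. The corresponding Vandermonde matrix has full row rank, so these values are independent and uniform on $V_l$. By induction on $l$, the inputs of all clients $l>k$ are jointly independent of $(\sigma_1,\dots,\sigma_K,a_1,\dots,a_k)$.

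The remaining observations are the training labels, the inputs of clients $l\le k$, and the test input. They are functions of $a_1,\dots,a_k$ and of signs other than $\sigma_k(t)$, because $s_l$ involves only $\sigma_1,\dots,\sigma_{l-1}$ among the sign tables. Thus $\sigma_k(t)$ is independent of everything observed. ∎

Next we analyze Algorithm 3 on an arbitrary distribution. Put
$$C_0=2304,\qquad\alpha=\frac M{n+q},\qquad\psi(\gamma)=\min\big\{\gamma\alpha,\ \gamma\sqrt\alpha,\ \beta(\lfloor\gamma M/4\rfloor)\big\}.$$
Call $\gamma>0$ *admissible* if
$$M\ge m+1\qquad\text{and}\qquad M\gamma^2\ge256(m+1)\ln\frac{eM}{m+1}.\tag{4}$$

***Lemma** 2:* Let $P$ be any distribution of labeled examples on a domain containing $\mathcal X$, and extend all functions by zero outside $\mathcal X$. Algorithm 3 satisfies $\mathbb E\operatorname{cor}(\hat g)\ge0$. If $\gamma=\max_{f\in\mathcal F}\operatorname{cor}(f)$ is admissible, then
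$$\mathbb E\operatorname{cor}(\hat g)\ge\gamma\,\psi(\gamma)/C_0.$$

*Proof:* Let $w(x)$ be the probability of $x$, and let $\nu(x)=P(x,+1)-P(x,-1)$. Then $\operatorname{cor}(g)=\sum_xg(x)\nu(x)$.

By Proposition 2, every term of $\mathbb E\operatorname{cor}(g_1)=\sum_x\nu(x)\,\mathbb Eg_1(x)$ is nonnegative. Applied to the votes $y\hat h(x)$, the same proposition gives $\mathbb E[\operatorname{cor}(g_2)\mid\hat h]\ge0$. This proves the first claim. For the second, it suffices to show that $g_1$ or $g_2$ has expected correlation at least $\gamma\psi(\gamma)/1152$.

Fix a key with $\operatorname{cor}(f_\theta)=\gamma$. Let $T_k$ consist of $m$ valid points of index $k$ with the largest probabilities. Let $r_k$ be the total probability of the other valid points of index $k$. Let $k^*$ be the largest index with $\sum_{k\ge k^*}r_k\ge\gamma/4$, or $k^*=1$ if there is none. In either case $\sum_{k>k^*}r_k<\gamma/4$.

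Let $T$ be the union of all the $T_k$ and of the $q$ valid points of index $k^*$, so that $|T|\le n+q$. For $k\ge k^*$, the function $f_\theta-f_\theta^{<k}$ vanishes outside the union of $T$ and a set of probability less than $\gamma/4$. Therefore
$$\operatorname{cor}(f_\theta^{<k})\ge\frac{3\gamma}4-\sum_{x\in T}|\nu(x)|\qquad(k\ge k^*).\tag{5}$$

*Case 1: $\sum_{x\in T}|\nu(x)|\ge\gamma/4$.* Discard the points of $T$ with
$$|\nu(x)|<\frac{\gamma}{16(n+q)}\qquad\text{or}\qquad|\nu(x)|<\frac{\gamma\,w(x)}{16}.$$
Each rule removes at most $\gamma/16$ from the sum, so at least $\gamma/8$ remains. Every remaining point satisfies
$$M|\nu(x)|\ge\frac{\gamma\alpha}{16},\qquad|\nu(x)|\sqrt{\frac M{w(x)}}=\sqrt{M|\nu(x)|\cdot\frac{|\nu(x)|}{w(x)}}\ge\frac{\gamma\sqrt\alpha}{16}.$$
Proposition 2 gives
$$\mathbb E\operatorname{cor}(g_1)\ge\frac{\gamma}{1152}\min\{1,\gamma\alpha,\gamma\sqrt\alpha\}\ge\frac{\gamma\psi(\gamma)}{1152}.$$

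*Case 2: $\sum_{x\in T}|\nu(x)|<\gamma/4$.* By (5), $\operatorname{cor}(f^{<k}_\theta)\ge\gamma/2$ for all $k\ge k^*$. Since $f_\theta^{<1}=0$, we have $k^*\ge2$, and hence $\sum_{k\ge k^*}r_k\ge\gamma/4$.

Apply Proposition 3 with $R_k$ the set of valid points of index $k$ for $k\ge k^*$, and $R_k$ empty otherwise. With probability at least $\frac12\beta(\lfloor\gamma M/4\rfloor)\ge\frac12\psi(\gamma)$, the list contains $f_\theta^{<k}$ for some $k\ge k^*$.

The list has at most $(eM/(m+1))^{m+1}$ members and is independent of the second part of the sample. By Hoeffding's inequality and (4), the conditional probability that some empirical correlation is off by more than $\gamma/8$ is at most
$$2\Big(\frac{eM}{m+1}\Big)^{m+1}e^{-M\gamma^2/128}\le2e^{-2}<\frac12.$$
So $\operatorname{cor}(\hat h)\ge\gamma/4$ with probability at least $\psi(\gamma)/4$. On that event $M\operatorname{cor}(\hat h)^2\ge1$, and Proposition 2 gives $\mathbb E[\operatorname{cor}(g_2)\mid\hat h]\ge\gamma/36$. Hence $\mathbb E\operatorname{cor}(g_2)\ge\gamma\psi(\gamma)/144$. ∎

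***Lemma** 3:* Let $0<\lambda\le1$, let $q$ be a prime in $(2m/\lambda,4m/\lambda]$, and consider the hinge problem with $\mathcal H=\lambda\mathcal F$. Then $\mathcal E_{\rm fed}\ge\lambda/4$, and $\mathcal E_{\rm iid}(N)\le\lambda/2$ for every $N$. If $\gamma_0$ is admissible and $\psi(\gamma_0)\ge C_0\lambda$, then $\mathcal E_{\rm iid}(3M)\le\lambda\gamma_0/2$.

*Proof:* Such a prime exists by Bertrand's postulate. On the instances of Lemma 1, the benchmark $\lambda f_\theta$ has correlation $\lambda$. Averaged over $\theta$, any federated learner has expected correlation at most $m/q\le\lambda/2$. This proves the first bound. The zero predictor proves the second.

For the third, the expected excess risk of Algorithm 3 is $(\lambda\gamma-\mathbb E\operatorname{cor}(\hat g))/2$, with $\gamma$ as in Lemma 2. If $\gamma\le\gamma_0$, this is at most $\lambda\gamma_0/2$. If $\gamma>\gamma_0$, then $\gamma$ is admissible and $\psi(\gamma)\ge C_0\lambda$, so it is at most zero. ∎

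We now choose the parameters, using the following observation.

(∗) *Suppose $N\ge m+1$, $0<\delta\le\Delta(N)$, $q\le C'N/\delta$ and $0<\gamma_0\le1$. Let $M=CN$, where the integer $C$ is large enough in terms of $C'$ and $\gamma_0$. Then $\gamma_0$ is admissible and $\psi(\gamma_0)\ge\delta$.*

Indeed, $n\le N/\delta$, so $\alpha\ge C\delta/(1+C')\ge\delta/\gamma_0^2$. As $\delta\le1$, both $\gamma_0\alpha$ and $\gamma_0\sqrt\alpha$ are at least $\delta$. If $C\ge4/\gamma_0$, then $\beta(\lfloor\gamma_0M/4\rfloor)\ge\beta(N)\ge\delta$. Finally, (4) holds because $M/(m+1)\ge C$ and $u/\ln(eu)\to\infty$ as $u\to\infty$.

Take $c=1/(4C_0)$, $\lambda=4\varepsilon$, $\delta=C_0\lambda$ and $\gamma_0=\eta/2$. Then $\delta\le\Delta(N)$, and the prime in Lemma 3 satisfies $q\le4C_0N/\delta$. By (∗) and Lemma 3, $\mathcal E_{\rm fed}\ge\varepsilon$ and $\mathcal E_{\rm iid}(3CN)\le\eta\varepsilon$. ∎

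### Proof of Theorem 3

Put $\delta=\sqrt{d/n}$ and apply Lemma 3 with $\lambda=\delta/(2C_0)$. The federated lower bound is immediate. Since $\delta n=\sqrt{dn}\ge m$, we have $n+q\le9C_0n$.

The IID bound is trivial for $N\le2$. For $3\le N\le n$, let $M=\lfloor N/3\rfloor$ and $\gamma_0=C_1\sqrt{dn}/M$, where $C_1$ is a large absolute constant. Then $\lambda\gamma_0/2=O(d/N)$. If $\gamma_0\ge1$, the bound $\lambda/2$ suffices. Otherwise $M\ge m+1$, and we check the remaining conditions of Lemma 3.

- We have $M\gamma_0^2\ge C_1^2d\ge C_1^2m\ln(en)$, so (4) holds.
- Since $\alpha\le1$, we have $\gamma_0\sqrt\alpha\ge\gamma_0\alpha\ge C_1\delta/(9C_0)\ge\delta$.
- We have $\lfloor\gamma_0M/4\rfloor\ge15\delta n\ge m+1$, and $K\delta^m\ge1$ by assumption. So (1) gives $\beta(\lfloor\gamma_0M/4\rfloor)\ge\frac12\min\{1,K\delta^{m+1}\}\ge\delta/2$.

Thus $\psi(\gamma_0)\ge C_0\lambda$, and $\mathcal E_{\rm iid}(N)=O(d/N)$. For the last claim, apply (2) with $N=\lceil\sqrt{dn}\rceil$. ∎

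### Proof of Theorem 4

For the upper bound, apply (1) and (2) with $N=\lceil n^{\kappa/\kappa'}\rceil$. If $\kappa'=\kappa+1$, then $N/n=O(n^{-1/\kappa'})$. If $\kappa'=\kappa+(\kappa+1)/m$, then $\beta(N)=O(N^{m+1}/n^m)=O(n^{-1/\kappa'})$.

For the lower bound, let $c_0>0$ be small in terms of $m$. For every $K\ge2$, take the class of Lemma 3 with $\lambda_K=c_0(mK)^{-1/\kappa'}$. Place these classes on disjoint domains, extend their members by zero, and let $\mathcal H$ be their union. With $K$ clients, Lemma 1 gives $\mathcal E_{\rm fed}\ge\lambda_K/4$ as before.

Given $3M$ IID examples with $M\ge m+1$, run Algorithm 3 for each component, obtaining $\hat g_K$, and return $\hat g=\sum_K\hat g_K$. The summands have disjoint supports and only finitely many are nonzero. Each has nonnegative expected correlation. Put
$$\tau=M^{-1/\kappa}+16\sqrt{(m+1)\ln(eM)/M}.$$
Fix a component, with parameters $K,n,q,\lambda$, and with $\gamma$ as in Lemma 2. It suffices to show that $\mathbb E\operatorname{cor}(\hat g_K)\ge\lambda\gamma$ whenever $\lambda\gamma>\tau$, since the excess risk of $\hat g$ is then at most $\tau/2$.

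In that case $\gamma$ is admissible, and
$$\gamma M\ge\gamma^2M\ge\gamma^\kappa M\ge\lambda^{-\kappa}.$$
We also have $n\le c_0\lambda^{-\kappa'}\le c_0\lambda^{-\kappa-1}$ and $q\le4mc_0\lambda^{-\kappa-1}$. Hence $\gamma^2\alpha\ge\lambda/(5mc_0)$. Both $\gamma\alpha$ and $\gamma\sqrt\alpha$ are at least $\min\{1,\gamma^2\alpha\}$.

Next, $\lfloor\gamma M/4\rfloor\ge\lambda^{-\kappa}/8\ge m+1$ and $m\kappa'\le\kappa(m+1)+1$. So (1) gives
$$\beta(\lfloor\gamma M/4\rfloor)\ge\frac12\min\Big\{1,\frac{\lambda^{-\kappa(m+1)}}{120^{m+1}m\,n^m}\Big\}\ge\frac12\min\Big\{1,\frac\lambda{120^{m+1}m\,c_0}\Big\}.$$
For small $c_0$ it follows that $\psi(\gamma)\ge C_0\lambda$. Lemma 2 completes the proof. ∎

### Proof of Corollary 1

Constants here depend on $\varphi$ and $\eta$. Put $\lambda=2\varepsilon/b_1$ and $\tau=\sqrt{\eta\varepsilon/(2b_2)}$. For small $c$ we have $\lambda,\tau\le1$ and $b_2\lambda\le b_1/4$. Choose a prime $q\in(x,2x]$, where $x=m\max\{2,4\varphi(0)/(b_1\lambda)\}$, and let $\mathcal H=\lambda\mathcal F$.

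By Lemma 1, convexity and $\varphi\ge0$, every federated learner has average risk at least $(1-m/q)\varphi(0)$. The benchmark $\lambda f_\theta$ has risk $\varphi(\lambda)$. Therefore
$$\mathcal E_{\rm fed}\ge b_1\lambda-b_2\lambda^2-\varphi(0)m/q\ge\varepsilon.$$

The IID learner returns $\tau\hat g$. Its expected excess risk is at most
$$b_1\big(\lambda\gamma-\tau\,\mathbb E\operatorname{cor}(\hat g)\big)+\eta\varepsilon/2.$$
Let $\gamma_0=\eta/4$ and $\delta=C_0\lambda/\tau=\Theta(\sqrt\varepsilon)$. For small $c$ we have $\delta\le\Delta(N)$. Since $m\le N\sqrt\varepsilon$, we also have $q=O(m/\varepsilon)=O(N/\delta)$. By (∗) and Lemma 2, the first term is nonpositive when $\gamma>\gamma_0$. Otherwise it is at most $b_1\lambda\gamma_0=\eta\varepsilon/2$.

For the last claim, fix $m$ and a small $\varepsilon$, take $n$ to be a small constant times $N/\sqrt\varepsilon$, and let $N$ grow. Then $\beta(N)\ge1/2$ by (1), and the hypotheses hold. ∎

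### Proof of Theorem 5

(a) We may assume $eN\le n$, since the bound is otherwise trivial. Let $N_k$ be the number of times Algorithm 2 draws client $k$. Let $D=\sum_k(N_k-m)_+$ be the number of blanks and $I=\{k:N_k<m\}$. Define
$$L(g)=\frac1K\sum_{k\in I}P_k\ell_g,\qquad\hat L(g)=\frac1K\sum_{k\in I}\ell_g(z^k_m).$$
Then $L(g)\le P\ell_g\le L(g)+1-|I|/K$.

Imagine filling each blank with a fresh example of the client that was drawn. The resulting candidate $\tilde g$ has the law of $\mathcal A(S)$. Condition on the indices, the seed, the examples used in step 1 and these fresh examples. This fixes $\tilde g$ and a list of at most $2^{BD}$ candidates, while the validation examples remain independent with laws $P_k$.

By Hoeffding's maximal inequality, the maximum of $L-\hat L$ over the list has conditional mean at most $\sqrt{BD/K}$. Also $\hat L(\hat g)\le\hat L(\tilde g)$, and $\hat L(\tilde g)$ has conditional mean $L(\tilde g)$. Hence
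$$\mathbb E\,P\ell_{\hat g}\le\mathbb E\,P\ell_{\tilde g}+\Pr[N_1\ge m]+\sqrt{B\,\mathbb E(N_1-m)_+}.$$
Proposition 1 gives
$$\Pr[N_1\ge m]\le(eN/n)^m,\qquad\mathbb E(N_1-m)_+\le\mathbb E\binom{N_1}{m+1}\le(eN/n)^{m+1}.$$
Since $m\ge(m+1)/2$, the claim follows.

(b) Put $u=(N/(15n))^{m+1}$, $K_0=\lceil1/u\rceil$ and $b=\lfloor B/4\rfloor$. Then $K\ge2K_0$, $b\ge B/5$ and $2^b\ge8n^2$. Split the clients into at least two cyclically ordered blocks, each of size between $K_0$ and $2K_0$.

Give block $i$ an independent uniform secret $\sigma^i\in\{\pm1\}^b$, identified with an element of the field of order $2^b$. Give each client $k$ in block $i$ a polynomial $\pi_k$ of degree at most $m$ over this field. Its coefficient of $t^m$ is the next block's secret $\sigma^{i+1}$, and its other coefficients are independent and uniform.

An example of this client has input $(k,t,\pi_k(t),j)$, where $t$ and $j\in[b]$ are independent and uniform. Its label is a sign of mean $\mu\sigma^i_j$, where
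$$\mu=\min\Big\{1,\ \tfrac18\sqrt{b/(mK_0)}\Big\}.$$
There are at most $2bK2^{2b}\le2^B$ possible examples.

The IID learner interpolates every secret that it can, guesses the others at random, and predicts accordingly. Fix a block. By Proposition 1, some client of the preceding block is drawn more than $m$ times with probability at least $1-1/e$. The first $m+1$ values of $t$ at the first such client are distinct with probability at least $1-m^2/2^b\ge7/8$. So each secret is recovered with probability at least $1/2$, and the expected error is at most $1/2-\mu/4$.

Now consider a federated learner and a test example in block $i$ with coordinate $j$. Only the polynomials of block $i-1$ involve $\sigma^i$, and each is seen at no more than $m$ points. Their observed values are uniform whatever $\sigma^i$ is. So the only information about $\sigma^i_j$ comes from the $v$ training labels in block $i$ with coordinate $j$, and $\mathbb Ev\le2mK_0/b$.

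Each such label has relative entropy at most $\mu^2$ with respect to a fair sign. By Pinsker's inequality and the triangle inequality, the two possible laws of these labels are within total variation $\mu\sqrt{2v}$. This has mean at most $2\mu\sqrt{mK_0/b}\le1/4$. The learner's error, averaged over the instances, is therefore at least $1/2-\mu/8$.

The gap is thus at least $\mu/8$ on some instance. Finally,
$$\frac b{mK_0}\ge\frac{Bu}{10m}\ge\frac B{10}\Big(\frac N{30n}\Big)^{m+1},$$
which gives the stated bound. ∎
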